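# Limits of Eliminating Bad Local Minima with Non-differentiable Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

One exponential neuron per output unit is known to eliminate all bad local minima of any neural network, provided that the loss is convex and differentiable. We determine what happens without differentiability. With the absolute loss and $m$ samples, every real-analytic addition to a ReLU network, of any architecture and with any regularizer, needs at least $m-2$ parameters, and $m+2$ suffice. With the hinge loss, the number is also $\Theta(m)$. For scalar convex losses outside a degenerate monotone case, a fixed analytic addition works on all datasets if and only if the loss is differentiable. In contrast, one piecewise linear neuron per output unit eliminates all bad local minima for every convex loss, and so does one $C^\infty$ neuron. The lower bounds follow from a sampling inequality: near a parameter where it vanishes, an $n$-parameter analytic family of functions is controlled in $C^1$ norm by its values at $n$ points.

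## 1 Introduction

The objective functions of deep learning are non-convex, and they can have poor local minima even for very wide networks. It is therefore striking that a tiny change of the model can remove all of them. Liang et al. (2018) achieved this for binary classification with twice differentiable losses by adding one regularized exponential neuron. Kawaguchi and Kaelbling (2020) extended the result to any number of outputs and to all differentiable convex losses. In both works, the size of the addition does not depend on the number of samples.

The step from two derivatives to one suggests that the last derivative might also be removable. This would cover the hinge loss, the absolute loss and the quantile loss. For the hinge loss the kink cannot be ignored, because all local minima of a ReLU network outside flat regions are points of non-differentiability (Laurent and von Brecht, 2018).

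In this paper, we prove that removing the last derivative raises the required number of exponential neurons from one to exactly $m$, the number of samples. No other analytic design avoids a linear cost, whatever its activations, depth or regularizer. Our lower bound holds for ordinary networks with all weights trainable, and the surviving local minimum can misclassify almost half of the data. We then show that analyticity is the cause, by constructing a single non-analytic neuron that works for all convex losses.

## 2 Elimination of local minima without differentiability

Section 2.1 defines the problem. Section 2.2 treats the absolute and hinge losses, Section 2.3 treats general convex losses, and Section 2.4 presents the non-analytic neurons.

### 2.1 Problem description

Let $((x_i,y_i))_{i=1}^m$ be a dataset with inputs in $X=[0,1]^{d_x}$, let $f(x;\theta)\in\mathbb R^{d_y}$ be a network, and let $\ell(q,y)\ge0$ be a loss. Convexity and differentiability of $\ell$ always refer to the variable $q$. We write $t_+=\max(t,0)$, and $x^{(l)}$ for the $l$-th coordinate of $x$. The original objective is
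$$L(\theta)=\frac1m\sum_{i=1}^m\ell(f(x_i;\theta),y_i).$$

An **add-on** with $p\ge1$ parameters consists of a function $g(x;\varphi)\in\mathbb R^{d_y}$ and a regularizer $R(\varphi)\ge0$, where $\varphi\in\mathbb R^p$. It must have an **off state**, which is a point $\varphi_0$ with $g(\cdot;\varphi_0)=0$ and $R(\varphi_0)=0$. The modified objective is
$$\tilde L(\theta,\varphi)=\frac1m\sum_{i=1}^m\ell\big(f(x_i;\theta)+g(x_i;\varphi),y_i\big)+R(\varphi).$$

We say that the add-on **eliminates bad local minima** if, at every local minimum $(\theta,\varphi)$ of $\tilde L$, $\theta$ is a global minimum of $L$ and $\varphi$ is an off state. Theorem 1 of Kawaguchi and Kaelbling (2020) states that
$$g(x)_k=a_k\exp(w_k^\top x+b_k),\qquad R=\lambda\|a\|_2^2,\qquad\lambda>0,$$
has this property for every network, every dataset and every differentiable convex loss.

An add-on is **analytic** if $g$ is real-analytic in $(x,\varphi)$ on a neighborhood of $X\times\{\varphi_0\}$ for some off state $\varphi_0$. No regularity is required of $R$. This includes networks of any depth with exponential, polynomial, tanh, softplus, GELU or sine activations. An add-on is chosen before the data, but it may depend on $m$, $d_x$ and $\ell$. In Theorem 1 it may also depend on $f$.

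### 2.2 Result for the absolute and hinge losses

Let $d_y=1$. Theorem 1 states that a bad local minimum survives every analytic add-on with too few parameters. It is proved in Section 4.

**Assumption 1.** *(On the network)*

(a) There is a $\theta_0$ with $f(\cdot;\theta_0)=1$ on $X$ such that $f(x;\theta)=F(x;\pi(\theta))$ for all $x\in X$ and all $\theta$ near $\theta_0$. Here $\pi$ is a continuous map into $\mathbb R^s$ with $\pi(\theta_0)=0$, and $F$ is analytic near $X\times\{0\}$.

(b) On every finite subset of $X$ that avoids the hyperplane $x^{(1)}=1/2$, the network approximates $\operatorname{sign}(1/2-x^{(1)})$ arbitrarily well.

**Theorem 1.** *Let Assumption 1 hold. Consider any analytic add-on with $p$ parameters, and set $n=p+s$. Let $\ell(q,y)=|q-y|$ and $\kappa=1$, or let $\ell(q,y)=(1-yq)_+$ and $\kappa=3$. If $m\ge\kappa n+2$, then there are labels in $\{-1,1\}$ and a nonempty open set of $m$-tuples of distinct inputs for which the following hold.*

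*(i) The point $(\theta_0,\varphi_0)$ is a local minimum of $\tilde L$. More precisely, for some $c>0$ and all nearby $(\theta,\varphi)$,*
$$\tilde L(\theta,\varphi)\ge\tilde L(\theta_0,\varphi_0)+c\max_{x\in X}|f(x;\theta)+g(x;\varphi)-1|.$$

*(ii) Its suboptimality satisfies $L(\theta_0)-\inf L\ge1-(\kappa n+1)/m>0$.*

Assumption 1 holds for standard fully connected networks with biases, an affine output layer, and at least two units in the first hidden layer. For (a), set all weights to $0$ and the output bias to $1$.

- With ReLU and hidden biases $-1$, all nearby networks are constant on $X$, so $s=1$.
- With ReLU or leaky ReLU and hidden biases $+1$, all nearby networks are affine on $X$, so $s=d_x+1$. Thus the theorem does not rely on dead units.
- With tanh or sigmoid, we may take $s=\dim\theta$.

For (b), let $\psi$ be the activation, let $t=1/2-x^{(1)}$, and let $B\to\infty$. The function $\psi(Bt+1)-\psi(Bt-1)$ in the first two cases, or $\psi(Bt)$ in the third, tends to a step with two distinct values. One unit in each later layer keeps these values distinct, and the output layer maps them to $\pm1$.

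Theorem 2 gives the matching upper bound and the exact number of exponential neurons. It is proved in Appendix B.

**Theorem 2.** *Let $d_y=1$ and $m\ge2$.*

*(i) There is an analytic add-on with $m+2$ parameters that eliminates bad local minima for all networks, all convex losses and all datasets of at most $m$ samples.*

*(ii) Fix any $m$ distinct inputs, and let $\ell$ be the absolute or the hinge loss. The add-on $g=\sum_{j=1}^ka_j\exp(w_j^\top x+b_j)$ with $R=\lambda\|a\|_2^2$ eliminates bad local minima for all networks and all labels if and only if $k\ge m$.*

For each of the ReLU architectures above, consider the least number of parameters of an analytic add-on that works on all datasets of size $m$. By Theorems 1 and 2, it lies in $[m-2,\,m+2]$ for the absolute loss and in $[(m-4)/3,\,m+2]$ for the hinge loss. These bounds do not depend on the width or depth of the network.

### 2.3 Result for arbitrary convex losses

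Theorem 3 shows that any kink has the same effect. It is proved in Section 4.

**Theorem 3.** *Let $d_y=1$ and let $\ell$ be convex. Suppose that the functions $\ell(\cdot,y)$ are neither all nondecreasing nor all nonincreasing. Then the following are equivalent.*

*(i) Some analytic add-on eliminates bad local minima for all networks and all datasets.*

*(ii) The function $\ell(\cdot,y)$ is differentiable for every label $y$.*

*If (ii) fails, there is an integer $\kappa$, depending only on $\ell$, such that every analytic add-on with $p$ parameters fails for some network and some dataset with $\kappa p$ distinct inputs.*

The excluded losses are degenerate, since moving all predictions in one fixed direction never increases them, whatever the labels.

### 2.4 Result for non-analytic neurons

Now let $d_y$ be arbitrary. We add one **median neuron** per output unit and apply weight decay to its incoming parameters $\omega_k=(w_k,b_k,w_k',b_k')$:
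$$g(x)_k=a_k\operatorname{med}\big(0,\;w_k^\top x+b_k,\;w_k'^\top x+b_k'\big),\qquad R=\lambda\sum_{k=1}^{d_y}\|\omega_k\|_2^2.\tag{1}$$
Here $\operatorname{med}$ is the middle one of three numbers. Theorem 4 is proved in Appendix B.

**Assumption 2.** *(On the loss)* For each training input $\bar x$, let $\Phi_{\bar x}(q)=\sum_{i:\,x_i=\bar x}\ell(q,y_i)$. Whenever $q$ is not a global minimum of $\Phi_{\bar x}$, there is a vector $v$ with
$$\liminf_{t\downarrow0}\frac{\Phi_{\bar x}(q+tv)-\Phi_{\bar x}(q)}{t}<0.$$

**Theorem 4.** *Under Assumption 2, the add-on (1) eliminates bad local minima for every network and every $\lambda>0$. There is also a fixed add-on with $(d_x+3)d_y$ parameters, with $g$ and $R$ of class $C^\infty$, that has the same property.*

Every convex loss satisfies Assumption 2: take $v$ pointing to a point of smaller value. The assumption also holds if the labels are consistent and $\ell$ is differentiable with no stationary points other than global minima. Hence Theorem 4 covers the settings of both elimination theorems of Kawaguchi and Kaelbling (2020), together with all non-differentiable convex losses. Its second statement shows that "analytic" cannot be weakened to "$C^\infty$" in Theorems 1 and 3.

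## 3 A sampling inequality beyond elimination of local minima

The lower bounds rest on a statement that does not involve losses or networks. Define
$$\|u\|_X=\max_{x\in X}\big(|u(x)|+\|\nabla u(x)\|_2\big).$$

**Theorem 5.** *(Sampling inequality.) Let $h(x;\xi)$ be real-analytic near $X\times\{0\}\subset\mathbb R^{d_x}\times\mathbb R^n$, with $h(\cdot;0)=0$ on $X$. For every nonempty open set $Z\subset X$, there are distinct points $z_1,\dots,z_n\in Z$ and a constant $C>0$ such that, for all $\xi$ near $0$,*
$$\|h(\cdot;\xi)\|_X\le C\sum_{j=1}^n|h(z_j;\xi)|.\tag{2}$$

The proof is in Appendix A. Linear families show that $n$ points are needed in general.

If the functions $\partial_{\xi_j}h(\cdot;0)$ are linearly independent, (2) follows by linearization. That case is not enough here, because elimination works through degeneracy. For example, at $a=0$ the weight $w$ of an exponential neuron has no first-order effect, and its higher-order effects span an infinite-dimensional space of functions. Theorem 5 accounts for all orders at once.

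Geometrically, (2) says that an analytic add-on cannot produce arbitrarily narrow spikes as it leaves its off state. For a differentiable loss this is harmless, because the first-order change of the loss is linear in the perturbation, and only the span of the available perturbations matters. At a kink, a combination of perturbations can be a descent direction although none of them is one individually.

## 4 Application of the sampling inequality to lower bounds

We place a small group of samples near each $z_j$ so that the group penalizes $|h(z_j;\xi)|$.

**Lemma 1.** *Let $h$, $z_1,\dots,z_n$ and $C$ be as in Theorem 5, let $z_0\in X$, and let $\ell$ be convex. Given pairs $(q_i,y_i)$, set $\Delta_i(t)=\ell(q_i+t,y_i)-\ell(q_i,y_i)$. Suppose that $\{1,\dots,m\}$ is partitioned into $G_0,\dots,G_n$, where $G_0$ may be empty, and that for some $\gamma>0$ and all $t\in\mathbb R$,*
$$\sum_{i\in G_0}\Delta_i(t)\ge0,\qquad\sum_{i\in G_j}\Delta_i(t)\ge\gamma|t|\quad(1\le j\le n).\tag{3}$$
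*Then there is an $\epsilon>0$ with the following property. If $x_i\in X$ and $\|x_i-z_j\|_2<\epsilon$ whenever $i\in G_j$, then for all $\xi$ near $0$,*
$$\sum_{i=1}^m\Delta_i(h(x_i;\xi))\ge\frac{\gamma}{2C}\|h(\cdot;\xi)\|_X.$$

*Proof.* The convex functions $\Delta_i$ have a common Lipschitz constant $\Lambda>0$ on $[-1,1]$. Write $u=h(\cdot;\xi)$, and take $\xi$ so small that (2) holds and $|u|\le1$ on $X$. For $i\in G_j$ we have $|u(x_i)-u(z_j)|\le\epsilon\|u\|_X$. By (3) and (2),
$$\sum_i\Delta_i(u(x_i))\ge\gamma\sum_{j=1}^n|u(z_j)|-m\Lambda\epsilon\|u\|_X\ge\Big(\frac\gamma C-m\Lambda\epsilon\Big)\|u\|_X.$$
Take $\epsilon=\gamma/(2Cm\Lambda)$. ∎

*Proof of Theorem 1.* For $\xi=(\xi',\xi'')\in\mathbb R^s\times\mathbb R^p$, let
$$h(x;\xi)=F(x;\xi')-1+g(x;\varphi_0+\xi'').$$
Apply Theorem 5 with $Z=(0,1/2)^{d_x}$. Set $z_0=(1/2,\dots,1/2)$, and set $q_i=1$ for all $i$.

A label $-1$ gives $\Delta_i(t)\ge t$ for both losses. A label $+1$ gives $\Delta_i(t)=|t|$ for the absolute loss and $\Delta_i(t)=(-t)_+$ for the hinge loss.

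For $j\ge1$, let $G_j$ carry the single label $+1$ for the absolute loss, and the three labels $+1,+1,-1$ for the hinge loss. Since $2(-t)_++t=|t|$, these groups satisfy (3) with $\gamma=1$.

Let $G_0$ contain the remaining $m-\kappa n$ samples. Give the label $-1$ to $r=\lfloor(m-\kappa n)/2\rfloor$ of them, and the label $+1$ to the rest, of which there are at least $r$. Then
$$\sum_{i\in G_0}\Delta_i(t)\ge r\big((-t)_++t\big)\ge0.$$

Take $\epsilon$ from Lemma 1. Choose distinct inputs in the interior of $X$, each at distance less than $\epsilon$ from the center of its group. Require $x_i^{(1)}>1/2$ for the $r$ negative samples of $G_0$, and $x_i^{(1)}<1/2$ for all other samples. These conditions define a nonempty open set of $m$-tuples.

For $(\theta,\varphi)$ near $(\theta_0,\varphi_0)$, the vector $\xi=(\pi(\theta),\varphi-\varphi_0)$ is near $0$, and
$$\tilde L(\theta,\varphi)-\tilde L(\theta_0,\varphi_0)=\frac1m\sum_i\Delta_i(h(x_i;\xi))+R(\varphi)\ge\frac{\|h(\cdot;\xi)\|_X}{2Cm}.$$
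This proves (i).

The step function of Assumption 1(b) agrees with $f(\cdot;\theta_0)$ on all samples except the $r$ negative samples of $G_0$. On each of these it lowers the loss from $2$ to $0$. Hence $L(\theta_0)-\inf L\ge2r/m\ge(m-\kappa n-1)/m$, which proves (ii). ∎

*Proof of Theorem 3.* The implication from (ii) to (i) is Theorem 1 of Kawaguchi and Kaelbling (2020). It remains to prove the last statement.

Suppose that $\ell(\cdot,y^\circ)$ has subdifferential $[\alpha,\beta]$ at $q^\circ$, with $\alpha<\beta$. A convex function is differentiable almost everywhere. So, by hypothesis, there are pairs $(q^+,y^+)$ and $(q^-,y^-)$ at which $\ell$ has derivatives $\sigma_+>0$ and $\sigma_-<0$.

Choose a positive integer $k_\circ$ with $k_\circ(\beta-\alpha)>\sigma_+$, and then a positive integer $k_-$ with $k_\circ\beta+k_-\sigma_-\le0$. Let $k_+\ge1$ be the least integer for which $k_\circ\beta+k_-\sigma_-+k_+\sigma_+$ is positive. This sum is at most $\sigma_+$, so
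$$k_\circ\alpha+k_-\sigma_-+k_+\sigma_+<0<k_\circ\beta+k_-\sigma_-+k_+\sigma_+.$$
Form a group of $\kappa=k_\circ+k_-+k_+$ pairs with these multiplicities. The subdifferential of its sum $\sum\Delta_i$ at $t=0$ contains $0$ in its interior. Hence the sum is at least $\gamma|t|$ for some $\gamma>0$.

Apply Theorem 5 and Lemma 1 to $h(x;\xi)=g(x;\varphi_0+\xi)$, with $G_0$ empty and $G_1,\dots,G_p$ copies of this group. Choose $\kappa p$ distinct inputs as in the lemma. Let
$$f(x;\theta)=f_0(x)+\theta_+f_1(x),\qquad\theta\in\mathbb R,$$
where $f_0(x_i)=q_i$, and $f_1$ equals $1$ at one sample of type $(q^-,y^-)$ and $0$ at the other samples. By Lemma 1, $(-1,\varphi_0)$ is a local minimum of $\tilde L$. Since $\sigma_-<0$, we have $L(\theta)<L(-1)$ for small $\theta>0$. ∎

## 5 Limits of the results

The median neuron keeps the failure mode that Kawaguchi and Kaelbling (2020) identified for the exponential neuron. The proof of Theorem 4 shows that $\tilde L(\theta,\cdot)$ has no local minimum when $\theta$ is suboptimal. For a continuous loss, its minimizing sequences therefore have $\|a\|_2\to\infty$. Thus Theorem 4 gives no convergence guarantee. It is non-vacuous whenever some $\theta$ minimizes every $\Phi_{\bar x}$, since that $\theta$ and any off state form a global minimum of $\tilde L$.

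The lower bounds use many samples that sit exactly at a kink. Discrete labels make this possible on open sets of inputs. The next theorem, proved in Appendix C, shows that for smooth networks some such coincidence is necessary.

**Theorem 6.** *Let $d_y=1$, let the inputs be distinct, and let each $f(x_i;\cdot)$ be $C^\infty$. For the absolute loss and Lebesgue-almost every $y\in\mathbb R^m$, one exponential neuron eliminates bad local minima.*

Perturbing the labels or smoothing the loss nevertheless gains little quantitatively. Suppose that each sample loss in Theorem 1 is changed by at most $\delta$ in the uniform norm. Then the new objective cannot fall more than $2\delta$ below its value at $(\theta_0,\varphi_0)$, throughout a neighborhood that does not depend on $\delta$.

## 6 Examples

Example 1 shows the mechanism with two samples. Example 2 shows that the inputs need not be placed adversarially. Example 3 treats multiple classes.

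**Example 1.** Take the hinge loss and the samples $(0,+1)$ and $(1,-1)$. Let $f(x;\theta)=1-2\theta_+x$, so that $L(-1)=1$ and $L(1)=0$. Add one exponential neuron and write $A=ae^b$. For $\theta<0$ and $w<0$,
$$2(\tilde L-1)\ge(-A)_++Ae^w\ge0.$$
So every point with $\theta<0$, $w<0$ and $a=0$ is a bad local minimum. With the squared hinge loss, the first sample would cost only $O(A^2)$, and a small negative $A$ would give descent.

**Example 2.** Let the inputs be independent and uniform on $X$. Let $y=+1$ if the fractional part of $Kx^{(1)}$ is less than $2/3$, and $y=-1$ otherwise. A ReLU network with at least $4K$ units in its first hidden layer almost surely fits the sample exactly, using two units for each jump. Let $\theta_0$ be the point of Section 2.2 at which all units are active. Use the absolute or the hinge loss.

*For every analytic add-on and every sufficiently large integer $K$, almost surely $(\theta_0,\varphi_0)$ is a local minimum of $\tilde L$ for all large $m$.* Its training error tends to $1/3$.

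To prove this, let $u=h(\cdot;\xi)$ be as in the proof of Theorem 1, with $F$ the family of affine functions. This family does not depend on $K$ or on the width. By (2), $\|u\|_X\le Cn\max|u|$. Thus $|u|\ge\frac12\max|u|$ within distance $1/(2Cn)$ of a maximizer of $|u|$. It follows that $\int_X|u|\ge c\|u\|_X$ for a constant $c>0$ and all small $\xi$.

The loss increases by at least $(-u)_+$ on a positive sample and by at least $u$ on a negative sample. Averaging over each period in $x^{(1)}$, the expectation of this lower bound is within $2\|u\|_X/K$ of
$$\int_X\Big(\tfrac23(-u)_++\tfrac13u\Big)=\tfrac13\int_X|u|\ge\tfrac c3\|u\|_X.$$
The set $\{\|u\|_X\le1\}$ is totally bounded in the uniform norm, so the strong law of large numbers holds uniformly over it. By positive homogeneity, the sample mean is within $o(1)\|u\|_X$ of the expectation, uniformly in $u$. The claim follows for $K>6/c$.

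**Example 3.** Consider the multi-class hinge loss $\ell(q,y)=\sum_{k\ne y}(1+q_k-q_y)_+$ and a fully connected network as in Section 2.2. Use only the classes $1$ and $2$, in the roles of $+1$ and $-1$. Then $\ell$ is at least the binary hinge loss of $q_1-q_2$. Equality holds at $q=(1,0,-1,\dots,-1)$ and at $q=(0,1,-1,\dots,-1)$. Take the first vector as the constant output, and the two vectors as the values of the step. Theorem 1, applied to the difference of the first two outputs, gives the same parameter lower bound for any number of classes.

## 7 Related work

Bad local minima of unmodified networks are well documented. The use of a region where a piecewise linear network is affine comes from Yun et al. (2019); see also He et al. (2020). Laurent and von Brecht (2018) analyze the hinge loss without added neurons. Our concern is which local minima survive *every* add-on in a large class.

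The closest works are Liang et al. (2018) and Kawaguchi and Kaelbling (2020). First, our lower bounds show that their differentiability assumptions cannot be dropped for any analytic add-on. We know of no earlier lower bound of this generality. Liang et al. (2020) show that about $m$ neurons are necessary and sufficient for one specific coercive construction with a smooth loss. Sohl-Dickstein and Kawaguchi (2019) need only two parameters for any objective with minimum value zero. They multiply the objective by a factor, which is outside the additive model studied here.

Second, Theorem 4 extends elimination by added neurons to all convex losses. Its rescaling step is the mechanism of Liang et al. (2018), and the perturbation of an inactive unit already appears in Haeffele and Vidal (2015) for differentiable losses. The new ingredient is a neuron that can isolate any single input arbitrarily near its off state. The function $\operatorname{med}(0,\cdot,\cdot)$ is known in numerical analysis as the minmod limiter. The sufficiency parts of Theorem 2 use the standard interpolation argument for wide networks (see, e.g., Venturi et al., 2019).

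Third, our proof technique draws on other fields. Sontag (1997) used nearby points with opposite labels and a dimension count to bound the number of parameters needed for shattering. Step 1 of Appendix A is a version of the Bautin ideal method (Françoise and Yomdin, 1997; Roytwarf and Yomdin, 1997), and Brudnyi (2013) uses integral dependence in that setting. Step 2 adapts the reductions of ideals of Northcott and Rees (1954), with the generators required to be point evaluations. That requirement gives the count $n$ in Theorem 5. For linear spaces of functions, sets satisfying such an inequality are called norming sets (Brudnyi and Yomdin, 2013).

## 8 Conclusion

For analytic add-ons and scalar convex losses outside the monotone case, differentiability of the loss is exactly what permits elimination at a cost independent of the sample size. A kink makes the cost linear, and for the absolute loss we determined it up to an additive constant. A single median neuron per output unit avoids this cost for all convex losses. The leading constant for the hinge loss, which lies between $1/3$ and $1$, remains open.

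# Appendix

## A Proof of Theorem 5

The germs of real-analytic functions at a point of $\mathbb R^n$ form a Noetherian local ring of Krull dimension $n$ with residue field $\mathbb R$. Besides Nakayama's lemma, we use two standard facts about a Noetherian local ring $(\mathcal O,\mathfrak m)$ and an ideal $I\subset\mathfrak m$ (Matsumura, 1986, Theorems 8.10 and 15.7).

- Krull's intersection theorem: $\bigcap_k(I+\mathfrak m^k)=I$.
- The graded ring $\bigoplus_{k\ge0}I^k/I^{k+1}$ has the same Krull dimension as $\mathcal O$.

Choose an open box $U\supset X$ such that $h$ is analytic on $U$ times a neighborhood of $0$. By the identity theorem, $h(\cdot;0)=0$ on $U$. Let $\mathcal O$ be the ring of analytic germs in $\xi$ at $0$, with maximal ideal $\mathfrak m$. Let $I\subset\mathfrak m$ be the ideal generated by the germs $h_x=h(x;\cdot)$ for $x\in U$. Fix generators $\eta_1,\dots,\eta_N$ of $I$, and set $H(\xi)=\max_l|\eta_l(\xi)|$.

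**Step 1: $H$ controls the $C^1$ norm.** Fix $k\ge1$. The class of a germ in $\mathcal O/(I+\mathfrak m^k)$ is a fixed linear function of its Taylor coefficients of order less than $k$. For $h_x$ this class is zero for every $x\in U$. Differentiating in $x$ gives
$$\partial_x^\alpha h(x;\cdot)\in I+\mathfrak m^k\qquad\text{for all }x\in U\text{ and all multi-indices }\alpha.$$

Fix $\bar x\in U$, and let $(\mathcal O',\mathfrak m')$ be the ring of analytic germs in $(x,\xi)$ at $(\bar x,0)$. Taylor expansion in $x$ gives
$$h-\sum_{|\alpha|<k}\frac{(x-\bar x)^\alpha}{\alpha!}\,\partial_x^\alpha h(\bar x;\xi)\in(\mathfrak m')^k.$$
Thus $h\in I\mathcal O'+(\mathfrak m')^k$ for every $k$, and Krull's theorem yields $h\in I\mathcal O'$. That is, near $(\bar x,0)$,
$$h(x;\xi)=\sum_{l=1}^Nc_l(x;\xi)\,\eta_l(\xi)\tag{4}$$
with analytic $c_l$. The functions $c_l$ and $\nabla_xc_l$ are bounded on a smaller neighborhood. Covering the compact set $X$ by finitely many such neighborhoods, we obtain
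$$\|h(\cdot;\xi)\|_X\le C_1H(\xi)\qquad\text{for all }\xi\text{ near }0.\tag{5}$$

**Step 2: choice of the points.** Let $\mathcal A=\bigoplus_{k\ge0}I^k/\mathfrak mI^k$. This is a graded algebra with $\mathcal A_0=\mathbb R$, generated by the finite-dimensional space $\mathcal A_1=I/\mathfrak mI$. It is a quotient of $\bigoplus_kI^k/I^{k+1}$, so $\dim\mathcal A\le n$.

Let $[h_x]\in\mathcal A_1$ be the class of $h_x$. These classes span $\mathcal A_1$. By (4), we have $[h_x]=\sum_lc_l(x;0)[\eta_l]$ locally in $x$. So the map $x\mapsto[h_x]$ is analytic on $U$.

We choose distinct points $z_1,\dots,z_n\in Z$ inductively so that the ideals $\mathfrak a_j=([h_{z_1}],\dots,[h_{z_j}])$ satisfy $\dim\mathcal A/\mathfrak a_j\le n-j$. This holds for $\mathfrak a_0=0$. Suppose that it holds for some $j<n$. If $\dim\mathcal A/\mathfrak a_j=0$, any new point will do.

Otherwise, consider the finitely many minimal primes $P$ over $\mathfrak a_j$. They are homogeneous, so they lie in the maximal ideal $\mathcal A_+=\bigoplus_{k\ge1}\mathcal A_k$. None equals $\mathcal A_+$, since it would then be the only minimal prime and the dimension would be zero. Hence none contains $\mathcal A_1$.

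For each such $P$, the set $\{x\in U:[h_x]\in P\}$ is therefore the zero set of a nonzero analytic map $U\to\mathcal A_1/(P\cap\mathcal A_1)$. Since $U$ is connected, this set is nowhere dense. Choose a new point $z_{j+1}\in Z$ outside all these sets. Then $[h_{z_{j+1}}]$ lies in no minimal prime over $\mathfrak a_j$, so the dimension drops by at least one. This completes the induction.

**Step 3: the sampled values control $H$.** The algebra $\mathcal A/\mathfrak a_n$ is finitely generated and has Krull dimension zero, so it is a finite-dimensional vector space. Its component of degree $k+1$ therefore vanishes for some $k\ge0$. With $J=(h_{z_1},\dots,h_{z_n})\subset I$, this means
$$I^{k+1}=JI^k+\mathfrak mI^{k+1}.$$
Nakayama's lemma gives $I^{k+1}=JI^k$.

In particular, each $\eta_l^{k+1}$ is a finite sum of terms, each the product of an analytic germ, one $h_{z_j}$, and $k$ of the generators. Hence, for $\xi$ near $0$,
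$$H(\xi)^{k+1}\le C_2\,H(\xi)^k\sum_{j=1}^n|h(z_j;\xi)|.$$
It follows that $H(\xi)\le C_2\sum_j|h(z_j;\xi)|$, the case $H(\xi)=0$ being trivial. Together with (5), this proves (2). ∎

## B Proofs of eliminating local minima

All of our positive constructions use the following lemma.

**Lemma 2.** *Let Assumption 2 hold. Fix $\theta$, and let $\varphi$ be an off state that is a local minimum of $\tilde L(\theta,\cdot)$. Suppose that, for every training input $\bar x$, every $v\in\mathbb R^{d_y}$ and every neighborhood $\mathcal N$ of $\varphi$, there are points $\varphi_t\in\mathcal N$, defined for all small $t>0$, with*
$$g(\bar x;\varphi_t)=tv,\qquad g(x_i;\varphi_t)=0\ \text{ for }x_i\ne\bar x,\qquad R(\varphi_t)=o(t).$$
*Then $\theta$ is a global minimum of $L$.*

*Proof.* Let $q=f(\bar x;\theta)$. Local minimality gives $\Phi_{\bar x}(q+tv)-\Phi_{\bar x}(q)\ge-o(t)$ for every $v$. By Assumption 2, $q$ minimizes $\Phi_{\bar x}$. The claim follows because $mL(\theta)$ is the sum of $\Phi_{\bar x}(f(\bar x;\theta))$ over the distinct training inputs. ∎

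### B.1 Proof of Theorem 4

Fix $\theta$ and a local minimum of $\tilde L(\theta,\cdot)$. Given a training input $\bar x$, choose a vector $u$ with $|u^\top(x_i-\bar x)|\ge1$ for all $x_i\ne\bar x$.

**The median neuron.** For every real $\nu$, we have $\operatorname{med}(0,\nu z,\nu z')=\nu\operatorname{med}(0,z,z')$. If $\omega_k\ne0$, replace $(a_k,\omega_k)$ by $(a_k/\nu,\nu\omega_k)$, with $\nu<1$ close to $1$. This leaves $g$ unchanged and lowers $R$, a contradiction. Hence every $\omega_k$ is zero, and the local minimum is an off state.

Let $\omega^*=(u,\,1-u^\top\bar x,\,-u,\,1+u^\top\bar x)$. With these incoming parameters, the median equals
$$\operatorname{med}\big(0,\;1+u^\top(x-\bar x),\;1-u^\top(x-\bar x)\big)=\big(1-|u^\top(x-\bar x)|\big)_+.$$
This is $1$ at $\bar x$ and $0$ at the other training inputs. Fix $a'$ arbitrarily close to $a$ with all entries nonzero, and set $\omega_k=(tv_k/a_k')\,\omega^*$. Then $g$ has the values required in Lemma 2 and $R=O(t^2)$, so the lemma applies.

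**The $C^\infty$ neuron.** Let $\chi$ be a $C^\infty$ function with $\chi(0)=1$ that vanishes outside $(-1,1)$. Let $\rho(a)=\operatorname{sign}(a)\,e^{-1/a^2}$. With $\omega_k=(a_k,w_k,c_k)$, define
$$g(x)_k=e^{b_k}\rho(a_k)\,\chi\Big(\frac{w_k^\top x+c_k}{a_k}\Big),\qquad R=\sum_k\exp\big(-\|\omega_k\|_2^{-4}\big).$$
These expressions are set to zero at $a_k=0$ and at $\omega_k=0$, respectively. Every derivative of $g_k$ is locally bounded by a constant times a power of $1/|a_k|$ times $e^{-1/a_k^2}$. Hence $g$ is $C^\infty$, and the same reasoning applies to $R$.

If $\omega_k\ne0$, multiply it by $\nu<1$ close to $1$. If $a_k\ne0$, also adjust $b_k$ to keep $e^{b_k}\rho(a_k)$ fixed. This preserves $g$ and lowers $R$. So every $\omega_k$ is zero at the local minimum.

To apply Lemma 2, keep $\omega_k=0$ when $v_k=0$. Otherwise, solve $e^{b_k}\rho(a_k)=tv_k$ for $a_k$, and set $\omega_k=a_k(1,u,-u^\top\bar x)$. Then $g$ has the required values. Since $a_k^{-2}=\log(1/t)+O(1)$, we have $\omega_k\to0$ and $R\le d_y\exp(-c\log^2(1/t))=o(t)$ for some $c>0$. ∎

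### B.2 Proof of Theorem 2

**Statement (i).** Let $P_\tau(x)=\sum_{l=1}^{d_x}\tau^{l-1}x^{(l)}$, and define
$$g(x;a,b,\tau)=e^b\sum_{j=0}^{m-1}a_jP_\tau(x)^j,\qquad R=\lambda\|a\|_2^2.$$
The replacement $(a,b)\mapsto(\nu a,\,b-\log\nu)$ shows that $a=0$ at every local minimum. For all but finitely many $\tau'$, the function $P_{\tau'}$ separates the distinct training inputs. Choose such a $\tau'$ near $\tau$. Lagrange interpolation gives an $a^*$ for which $g(\cdot;a^*,b,\tau')$ equals $v$ at $\bar x$ and $0$ at the other training inputs. Lemma 2 applies with $\varphi_t=(ta^*,b,\tau')$.

**Statement (ii), $k\ge m$.** The same rescaling gives $a=0$. The determinant of $(\exp(w_j^\top x_i))_{i,j\le m}$ is a signed sum of exponentials of distinct linear forms in $(w_1,\dots,w_m)$. Such exponentials are linearly independent, so this analytic function is nonzero on a dense set. After an arbitrarily small change of the $w_j$, we can therefore interpolate and apply Lemma 2 as in (i).

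**Statement (ii), $k<m$.** It suffices to treat $k=m-1$, since smaller $k$ follows by holding the extra $a_j$ at zero. Let $E(W)$ be the $m\times(m-1)$ matrix with entries $\exp(w_j^\top x_i)$. Let $c_i(W)$ be $(-1)^i$ times its minor with row $i$ deleted. Cofactor expansion gives $c(W)^\top E(W)=0$.

All the exponentials in the expansions of $c_1,\dots,c_m$ have distinct linear forms as exponents. So these $m$ analytic functions are linearly independent. We can therefore choose $W_0$ at which the numbers $|c_i|$ are nonzero and pairwise distinct. Let $i_0$ index the largest, and set $\hat c=c/c_{i_0}$. For $W$ near $W_0$ and $i\ne i_0$, the number $\hat c_i(W)$ has constant sign and absolute value less than $1$.

Set $y_{i_0}=-1$, and set $y_i=-\operatorname{sign}\hat c_i(W_0)$ for $i\ne i_0$. Take a network with a scalar parameter $\theta$ such that
$$f(x_{i_0};\theta)=1-2\theta_+,\qquad f(x_i;\theta)=y_i\quad(i\ne i_0).$$
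Then $L(1)=0$ and $L(-1)=2/m$. The vector with entries $u_i=g(x_i)$ lies in the column space of $E(W)$. For $\theta<0$, $W$ near $W_0$ and either loss,
$$m\tilde L\ \ge\ 2+u_{i_0}+\sum_{i\ne i_0}(-y_iu_i)_+\ \ge\ 2+\hat c(W)^\top u\ =\ 2.$$
Equality holds at $a=0$. Hence $(\theta,a,b,W)=(-1,0,0,W_0)$ is a local minimum of $\tilde L$ with $\theta$ suboptimal. ∎

## C Proof of Theorem 6

By Sard's theorem, almost every $y$ has the following property: for every nonempty $T\subset\{1,\dots,m\}$, the vector $(y_i)_{i\in T}$ is a regular value of $\theta\mapsto(f(x_i;\theta))_{i\in T}$. Fix such a $y$ and a local minimum $(\theta,a,b,w)$ of $\tilde L$. Rescaling gives $a=0$. Let $T=\{i:f(x_i;\theta)=y_i\}$. The gradients $\nabla_\theta f(x_i;\theta)$ with $i\in T$ are linearly independent.

For $w'$ near $w$, the point $(\theta,0,b,w')$ has the same objective value, so it is also a local minimum. The first-order condition for a convex function composed with a smooth map gives a vector $\mu\in[-1,1]^m$ such that $\mu_i=\operatorname{sign}(f(x_i;\theta)-y_i)$ for $i\notin T$, and
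$$\sum_i\mu_i\nabla_\theta f(x_i;\theta)=0,\qquad\sum_i\mu_i\exp(w'^\top x_i)=0.$$
By linear independence, the first equation determines the entries $\mu_i$ with $i\in T$. Thus $\mu$ does not depend on $w'$. The second equation then holds on an open set of $w'$, which forces $\mu=0$ because the inputs are distinct. Hence $T=\{1,\dots,m\}$ and $L(\theta)=0$. ∎
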